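\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\PP}{\mathrm{PP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{\left|#1\right|_{\T}}

\title{Hardness of Planted Clique and Sparse PCA\\ from Arithmetic Assumptions}
\author{Claude}
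\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse PCA one observes $n$ samples from $N(0,\Id+\beta vv^\top)$ and looks for the $k$-sparse unit vector $v\in\R^d$. The known reductions that explain its computational threshold rest on the planted clique conjecture. To our knowledge, no superpolynomial hardness of planted clique has been derived from problems of a different kind.

We give such a derivation for cliques of every subpolynomial size, from two assumptions about modular arithmetic. The first is Learning with Errors (LWE). The second concerns a variant of planted $k$-SUM: find $k$ elements of a generalized arithmetic progression of constant rank $r$ hidden among $d$ random group elements. The fastest algorithm we know for it takes time $d^{r/2+O(1)}$, and we assume only that the exponent is unbounded in $r$. Under LWE, we show that a $d^{C}$ time algorithm for planted cliques of size $k=d^{o(1)}$ solves this problem in time $d^{C+30}$ for \emph{every} rank. This holds at edge density $1/2$ and at every density $d^{-o(1)}$.

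It follows from the two assumptions that for $\log^3d\le k\le d^{o(1)}$ and $n=d^{\Theta(1)}$, sparse PCA is solvable in polynomial time exactly when
\[
\beta=\Omega\bigl(k\sqrt{(\log d)/n}\bigr),
\]
including the logarithmic factor. Our second assumption is not a standard one, and our reduction does not reach $k\approx\sqrt d$.
\end{abstract}

\tableofcontents

\section{Introduction}

We study why sparse principal component analysis is computationally hard. In the \emph{Wishart model}, the input consists of $n$ independent samples from $N(0,\Id+\beta vv^\top)$, where $v\in\R^d$ is a unit vector with $k$ nonzero entries. In the \emph{Wigner model}, the input is $\lambda vv^\top+W$, where $W$ has independent standard Gaussian entries. In both models the task is to find a unit vector correlated with $v$. In this introduction we discuss the Wishart model with $n=d^{\Theta(1)}$ and $k$ much smaller than $n$.

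\paragraph{Algorithms.}
Exhaustive search succeeds once $\beta\gtrsim\sqrt{k(\log d)/n}$. For $k\le d^{1/2-\Omega(1)}$, the known efficient algorithms need a signal that is larger by a factor $\sqrt k$. Diagonal Thresholding \cite{JL09} works for $\beta\gtrsim k\sqrt{(\log d)/n}$, and Covariance Thresholding \cite{DM14} improves the logarithm when $k$ is close to $\sqrt d$. Ding, Kunisky, Wein and Bandeira \cite{DKWB19} showed how to trade running time for signal strength. Novikov \cite{Nov23} obtained both improvements at once: for $k\gtrsim t\log^2d$, time $n\cdot d^{O(t)}$ suffices if
\begin{equation}\label{eq:upper}
\beta\gtrsim\frac{k}{\sqrt{tn}}\sqrt{\log\Bigl(2+\frac{td}{k^2}\Bigl(1+\frac dn\Bigr)\Bigr)}.
\end{equation}
So every constant multiple of $k\sqrt{(\log d)/n}$ is within reach of polynomial time. The basic question is whether any polynomial time algorithm can go further.

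\paragraph{Lower bounds and planted clique.}
Let $\cG(d,p,k)$ be the following random graph. Each pair of the $d$ vertices is an edge independently with probability $p$, and then a uniformly random set $S$ of $k$ vertices is made a clique \cite{Jer92,Kuc95}. For $p=1/2$, the graph determines $S$ once $k\ge(2+\eps)\log_2d$, but polynomial time algorithms are known only for $k=\Omega(\sqrt d)$ \cite{AKS98}. Starting with Berthet and Rigollet \cite{BR13}, a line of work reduced this problem to sparse PCA \cite{GMZ17,BBH18,BB19}. In various regimes these reductions match \eqref{eq:upper} up to polylogarithmic factors.

This moves the question to planted clique. There the evidence consists of lower bounds against restricted algorithms, such as the sum-of-squares hierarchy \cite{BHK19}, and of equivalences between variants of the conjecture \cite{HS24}. Planted clique has been used as an assumption in cryptography \cite{JP00,GHJS25}. In the other direction, lattice assumptions imply hardness of some statistical problems \cite{BRST21}. However, we know of no published reduction to planted clique from an arithmetic or cryptographic problem, even for $k=\log^{10}d$. The main result of this paper is such a reduction.

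\paragraph{The planted progression problem.}
Fix a constant $\kappa\in(0,1]$, which may be arbitrarily small, and for each $d$ a prime $Q$ with $\lceil d^\kappa\rceil$ bits. An instance of the \emph{planted progression} problem $\PP(d,k,r,B)$ is a list of $d$ elements $(x_i,y_i)$ of $\Z_Q^2$. To generate it, choose a $k$-element set $S\subset[d]$ and two vectors $g,g'\in\Z_Q^r$ uniformly at random. For $i\notin S$, the element $(x_i,y_i)$ is uniform. For $i\in S$,
\[
(x_i,y_i)=\bigl(\ip{c_i,g},\ip{c_i,g'}\bigr),\qquad c_i\text{ uniform in }\{1,\dots,B\}^r.
\]
All choices are independent, and the task is to find $S$. In words, the planted elements are small integer combinations of $r$ hidden generators.

Any $r+1$ planted elements satisfy a short integer relation. So for $k=r+1$ this is a weighted version of planted $k$-SUM \cite{ASSVV24}, and for larger $k$ it has many overlapping solutions. It is also the hidden subset sum problem of \cite{NS99} with outliers, and an integer analogue of learning a subspace with noise \cite{DKL09}. It is at least as hard as solving $d$ random linear equations in $r$ unknowns from $\Z_Q^2$, with coefficients in $\{1,\dots,B\}$, when all but $k$ right-hand sides are random: one can simply forget the coefficients.

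\subsection{Results}

All algorithms are randomized and non-uniform, and all limits are as $d\to\infty$. An algorithm \emph{finds} $S$ if it outputs a list of sets that contains $S$. A problem is \emph{$C$-hard} if every algorithm with running time $O(d^C)$ finds $S$ with probability $o(1)$.

\paragraph{Assumptions.}
The first assumption is LWE with polynomial modulus, in normal form \cite{Reg09,ACPS09}. It follows from the worst-case quantum hardness of approximating standard lattice problems within polynomial factors.

\begin{assumption}[LWE]\label{ass:lwe}
For every constant $A$ there are a modulus $q=q(\ell)$ with $\ell^A\le q\le\ell^{O(1)}$ and a distribution $\chi$ on the integers in $[-\ell,\ell]$ such that the following holds. Let $s\sim\chi^\ell$. No polynomial time algorithm distinguishes polynomially many independent samples
\[
\bigl(a,\ \ip{a,s}+e \bmod q\bigr),\qquad a\text{ uniform in }\Z_q^\ell,\quad e\sim\chi,
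\]
from uniform samples with inverse polynomial advantage.
\end{assumption}

\begin{assumption}[Planted progression]\label{ass:pp}
For every $C$ there is a rank $r\ge2$ such that $\PP(d,k,r,B)$ is $C$-hard whenever $B=\lceil d^b\rceil$ for a constant $0<b\le r^{-2}$ and $r<k\le B^{1/(2r)}$.
\end{assumption}

In this range, with high probability any $r$ of the vectors $c_i$ are linearly independent. Then any $r$ elements of the input are independent and uniform. Also, with high probability $S$ is the only $k$-set in which every $r+1$ elements satisfy a relation with coefficients at most $r!B^r$ in absolute value. This property can be checked with $O(d^3)$ group operations, so allowing lists does not strengthen the assumption.

We are aware of three attacks, and none of them contradicts Assumption~\ref{ass:pp}.
\begin{itemize}
\item Meet-in-the-middle search for a relation takes time $d^{r/2+O(1)}$.
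\item Lattice reduction finds short relations among about $\sqrt{\log Q}$ elements at a time. A random subset of that size contains $r+1$ planted elements with probability $d^{-\Omega(r)}$.
\item Linearization, as in \cite{CS03}, looks for dependencies among the values of low-degree monomials. The random points become independent only at degree about $\sqrt d$. At that degree the planted points are dependent only if $k\ge d^{\Omega(r)}$.
\end{itemize}

\paragraph{Planted clique.}
Our main theorem is a reduction whose overhead has an exponent that does not depend on the rank.

\begin{theorem}[The reduction]\label{thm:reduction}
Suppose that Assumption~\ref{ass:lwe} holds. For every $r\ge2$ there are constants $\gamma>0$, $0<b\le r^{-2}$ and $0<\alpha\le b/(2r)$ with the following property. Let $k\le d^\alpha$ and $p\ge d^{-\gamma}$. If an algorithm with running time $O(d^C)$ finds the planted clique in $\cG(d,p,k)$ with probability $\eps$, then an algorithm with running time $O(d^{C+30})$ finds $S$ in $\PP(d,k,r,\lceil d^b\rceil)$ with probability at least $\eps-o(1)$.
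\end{theorem}

Taking the rank that Assumption~\ref{ass:pp} provides for the exponent $C+30$ gives the following.

\begin{corollary}[Planted clique]\label{cor:clique}
Suppose that Assumptions~\ref{ass:lwe} and~\ref{ass:pp} hold. For every $C$ there are $\alpha,\gamma>0$ and $k_0$ such that finding the planted clique in $\cG(d,p,k)$ is $C$-hard whenever $k_0\le k\le d^\alpha$ and $p\ge d^{-\gamma}$.

In particular, if $k\to\infty$ and $k\le d^{o(1)}$, no polynomial time algorithm finds the planted clique in $\cG(d,1/2,k)$ with constant probability.
\end{corollary}

This covers, for example, $k=\log^{10}d$, $k=2^{\sqrt{\log d}}$ and $k=d^{1/\log\log d}$. Hardness at small $p$ is a stronger statement than hardness at $p=1/2$, since one can always add random edges.

\paragraph{Sparse PCA.}
The small densities in Corollary~\ref{cor:clique} let us avoid logarithmic losses. Below, $v=\mathbf 1_S/\sqrt k$ for a uniformly random $k$-element set $S$.

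\begin{theorem}[Sparse PCA]\label{thm:spca}
Suppose that Assumptions~\ref{ass:lwe} and~\ref{ass:pp} hold. For all $C,a\ge1$ there are $c,\alpha>0$ with the following property. Let $k\to\infty$ and $k\le d^\alpha$. Consider either
\begin{enumerate}
\item the Wigner model with $\lambda\le c\,k\sqrt{\log d}$, or
\item the Wishart model with $d^{1/a}\le n\le d^a$ and $\beta\le c\,k\sqrt{(\log d)/n}$.
\end{enumerate}
Then every unit vector $\hat v$ computed in time $O(d^C)$ satisfies $\ip{\hat v,v}\to0$ in probability.
\end{theorem}

Together with \eqref{eq:upper}, this determines the polynomial time threshold for subpolynomial sparsity, as shown in Table~\ref{tab}. It also shows that no algorithm achieves \eqref{eq:upper} with an exponent that is bounded in $t$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|l|}
\hline
Result & Signal strength & Assumption\\
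\hline\hline
Polynomial time algorithm \cite{DKWB19,Nov23} & $\beta=\Omega\bigl(k\sqrt{(\log d)/n}\bigr)$ & none\\
\hline
Earlier hardness \cite{BB19} & $\beta\le k/(\sqrt n\,\mathrm{polylog}\,d)$ & planted clique\\
\hline
Theorem~\ref{thm:spca} & $\beta=o\bigl(k\sqrt{(\log d)/n}\bigr)$ & LWE, planted progression\\
\hline
\end{tabular}
\caption{The Wishart model for $\log^3d\le k\le d^{o(1)}$ and $n=d^{\Theta(1)}$.}\label{tab}
\end{table}

\paragraph{What we do not prove.}
We do not derive Assumption~\ref{ass:pp} from LWE or from the usual planted $k$-SUM conjecture, and it has received far less scrutiny than either. Also, $\alpha$ tends to zero as $C$ grows. So we do not obtain superpolynomial hardness at any fixed $k=d^{\Omega(1)}$. In particular, the regime $k\approx\sqrt d$ studied in \cite{Nov23} remains open under these assumptions.

\section{Techniques}

We turn a list of $d$ group elements into a graph on $d$ vertices without knowing $S$. Call the vertices in $S$ \emph{insiders} and the others \emph{outsiders}. The insiders have to form a clique. The remaining edges have to look independent \emph{even to an observer who knows $S$}. This is necessary because an algorithm for planted clique may find the clique, inspect the graph around it, and refuse to answer if anything looks unusual.

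\paragraph{A first attempt.}
Write $\tn{z}$ for the distance from $z$ to the nearest integer. Pick a random $\theta\in\Z_Q$, and join $i$ and $j$ if $\tn{\theta x_ix_j/Q}\le\delta$. For insiders, all products $x_ix_j$ are small integer combinations of the $\binom{r+1}2$ products of two generators. If $\theta$ happens to send these few numbers close to zero, then $S$ is a clique. Ignoring the size of the coefficients, this has probability about $\delta^{r^2/2}$, although there are $\binom k2$ pairs of insiders. We can try many values of $\theta$.

The same structure causes a problem. An outsider is adjacent to \emph{all} insiders with probability about $\delta^r$. A true planted clique instance has no such vertices, so we need $\delta^r<1/d$. Then the number of trials is at least $d^{r/2}$, which is no better than meet-in-the-middle.

\paragraph{Polynomials of high degree.}
Two numbers matter here. One is the number $M$ of conditions on $\theta$ that make $S$ a clique. The other is the number $D$ of independent conditions that an outsider has to meet to join it. With $\delta^D\approx1/d$, the reduction needs $d^{M/D}$ trials. In the first attempt $M/D\approx r/2$.

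The main idea is to replace $x_ix_j$ by
\[
x_i^hx_j+x_j^hx_i
\]
for a large constant $h$. If $i$ and $j$ are both insiders, this is a form of degree $h+1$ in the $r$ generators. If $j$ is an outsider, the coefficient of $x_j$ is a form of degree $h$ in the generators. As $i$ ranges over $S$, these coefficients span all forms of degree $h$. Therefore
\[
\frac MD=\binom{r+h}{h+1}\Big/\binom{r+h-1}{h}=\frac{r+h}{h+1},
\]
which is less than $2$ for $h=r$. So a fixed polynomial number of trials is enough for every rank.

The edges from an outsider to $S$ are now almost $D$-wise independent. We choose $\delta$ so small that with high probability no outsider has $D$ neighbors in $S$. In this situation, $D$-wise independence implies closeness to full independence in total variation.

\paragraph{Edges between outsiders.}
These edges have too little entropy to be statistically close to independent, so here we use LWE. We add a term $\theta'y_iy_j$ built from the second coordinates. The edges from an outsider $j$ to earlier outsiders then become rounded samples of one-dimensional LWE with secret $y_j$. We replace them by random bits, one vertex at a time. This step combines the hybrid argument for synthesizers \cite{NR99}, rounding \cite{BPR12}, and the exchange of dimension for modulus \cite{BLPRS13}.

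The edges from $j$ to $S$ leak information about $y_j$. To deal with this, we embed the LWE secret in a direction that is almost invisible to all $r$ generators.

\paragraph{From cliques to sparse PCA.}
The graph has density $d^{-\gamma}$. Hence each edge can be turned into a Gaussian with mean of order $\sqrt{\gamma\log d}$ on the clique. This part uses known tools: rejection kernels \cite{MW15,BBH18}, and the Gaussian approximation of Wishart matrices \cite{JL15,BDER16} as applied in \cite{BB19,BH25}.

\begin{remark*}[Comparison with worst-case reductions]
Abboud, Lewi and Williams \cite{ALW14} reduced $k$-SUM to $k$-Clique in the worst case. Their graphs are highly structured, so an algorithm for random graphs gives no guarantee on them.
\end{remark*}

\section{The Planted Clique Problem}

\paragraph{Notation.}
Let $\T=\R/\Z$. For $z\in\Z_Q$ we regard $z/Q$ as an element of $\T$. In this section, implicit constants may depend on $r$, $h$ and $\kappa$, and $d$ is sufficiently large. We often use that every fixed positive power of $Q$ grows faster than any polynomial in $d$.

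Theorem~\ref{thm:reduction} is the case $h=r$ of the next statement.

\begin{theorem}\label{thm:technical}
Suppose that Assumption~\ref{ass:lwe} holds. For integers $r,h\ge2$, let
\[
D=\binom{r+h-1}{h},\qquad \gamma=\frac4D,\qquad b=\min\Bigl\{\frac{\gamma}{h+2},\frac1{r^2}\Bigr\},\qquad \alpha=\frac b{2D}.
\]
Let $B=\lceil d^b\rceil$, $k\le d^\alpha$ and $p\ge d^{-\gamma}$. Suppose that an algorithm $\cA$ with running time $O(d^C)$ finds the planted clique in $\cG(d,p,k)$ with probability $\eps$. Then an algorithm with running time $O(d^{C+22+8r/h})$ finds $S$ in $\PP(d,k,r,B)$ with probability at least $\eps-o(1)$.
\end{theorem}

Let $p_0=d^{-\gamma}$. For $\theta,\theta'\in\Z_Q$ and $i\ne j$, define
\[
\tau_{ij}=\frac{\theta\,(x_i^hx_j+x_j^hx_i)+\theta'y_iy_j}{Q}\in\T .
\]
Let $G=G(\theta,\theta')$ be the graph in which $\{i,j\}$ is an edge if and only if $\tn{\tau_{ij}}\le p_0/2$.

The algorithm performs $\lceil d^{17+8r/h}\rceil$ independent trials and outputs the union of the resulting lists. One trial consists of three steps.
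\begin{enumerate}
\item Choose $\theta,\theta'\in\Z_Q$ uniformly and compute $G(\theta,\theta')$.
\item Add each missing edge independently with probability $(p-p_0)/(1-p_0)$.
\item Run $\cA$ on the resulting graph.
\end{enumerate}

Let $H=\lfloor Q^{1/(4D)}\rfloor$. We call the hidden data $(S,c,g,g')$ \emph{generic} if $y_i\ne0$ for all $i\in S$, and
\begin{equation}\label{eq:generic}
\sum_{i\in J}w_ix_i^h\ne0\quad\text{in }\Z_Q
\end{equation}
for all $J\subseteq S$ with $|J|\le D$ and all nonzero $w\in\Z^J$ with $\|w\|_\infty\le H$.

\begin{lemma}\label{lem:generic}
For every $S$, the hidden data are generic with probability $1-o(1)$.
\end{lemma}
\begin{proof}
The real forms of degree $h$ in variables $X=(X_1,\dots,X_r)$ form a space of dimension $D$, and it is spanned by the powers $\ip{c,X}^h$. So the determinant of the coefficient matrix of $D$ such powers is a nonzero polynomial of degree $hD$ in the $D$ vectors $c$. By Fact~\ref{fact:sz}, for a fixed $J$ with $|J|\le D$, the forms $\ip{c_i,X}^h$, $i\in J$, are linearly dependent with probability at most $hD/B$. (If $|J|<D$, add further independent random vectors.) There are at most $(k+1)^D=O(\sqrt B)$ sets $J$. Hence with probability $1-o(1)$ the forms are independent for every $J$.

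Fix such vectors $c_i$. For each $J$ and $w$, the integer form $\sum_{i\in J}w_i\ip{c_i,X}^h$ is nonzero. Its coefficients are at most $DH(rB)^h<Q$ in absolute value, so it is also nonzero modulo $Q$. By Fact~\ref{fact:sz}, it vanishes at $g$ with probability at most $h/Q$. There are at most $(k+1)^D(2H+1)^D=o(Q)$ pairs $(J,w)$, so \eqref{eq:generic} holds for all of them with probability $1-o(1)$. Finally, each $y_i$ is zero with probability $1/Q$.
\end{proof}

Let $\rho=d^{-2\gamma}$. Given $g$ and $g'$, we call a pair $(\theta,\theta')$ \emph{lucky} if both entries are nonzero and
\[
\tn{\theta\,m(g)/Q}\le\rho,\qquad \tn{\theta'm'(g')/Q}\le\rho
\]
for every monomial $m$ of degree $h+1$ and every monomial $m'$ of degree $2$ in $r$ variables. This property does not depend on the outsiders.

\begin{lemma}\label{lem:lucky}
For all hidden data, a uniform pair $(\theta,\theta')$ is lucky with probability at least $\frac14d^{-16-8r/h}$. If the pair is lucky, then $S$ is a clique in $G(\theta,\theta')$.
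\end{lemma}
\begin{proof}
There are $M=\binom{r+h}{h+1}\le(1+r/h)D$ monomials of degree $h+1$, and $\binom{r+1}2\le D$ monomials of degree $2$. By Fact~\ref{fact:bohr}, at least $\rho^MQ-1\ge\rho^MQ/2$ nonzero values of $\theta$ satisfy the first condition. Likewise, at least $\rho^DQ/2$ nonzero values of $\theta'$ satisfy the second. Since $\rho=d^{-8/D}$, we have $\rho^{M+D}\ge d^{-16-8r/h}$.

Let $i,j\in S$. Then $x_i^hx_j=\ip{c_i,g}^h\ip{c_j,g}$ is a combination of the values $m(g)$, with nonnegative integer coefficients whose sum is at most $(rB)^{h+1}$. The same holds for $x_j^hx_i$, and for $y_iy_j$ with the values $m'(g')$. So for a lucky pair,
\[
\tn{\tau_{ij}}\le3(rB)^{h+1}\rho=O\bigl(d^{-2\gamma+\gamma(h+1)/(h+2)}\bigr)\le p_0/2.\qedhere
\]
\end{proof}

In the next two lemmas we fix generic hidden data and a lucky pair. Only the elements $(x_j,y_j)$ with $j\notin S$ remain random. All bounds are uniform over the fixed choices.

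\begin{lemma}\label{lem:cross}
Let $j\notin S$, and let $N\subseteq S$ be the set of its neighbors in $S$. Let $N'\subseteq S$ contain each element independently with probability $p_0$. Then the total variation distance between $N$ and $N'$ is $O(d^{-3})$.
\end{lemma}
\begin{proof}
Fix a nonempty $J\subseteq S$ with $|J|\le D$, and consider the random point $(\tau_{ij})_{i\in J}$ of $\T^J$. For nonzero $w\in\Z^J$ with $\|w\|_\infty\le H$, we have
\[
\sum_{i\in J}w_i\tau_{ij}=\frac{f(x_j)+\theta'y_j\sum_{i\in J}w_iy_i}{Q},
\qquad
f(X)=\theta\Bigl(\sum_{i\in J}w_ix_i^h\Bigr)X+\theta\Bigl(\sum_{i\in J}w_ix_i\Bigr)X^h .
\]
Since $h\ge2$ and $\theta\ne0$, condition \eqref{eq:generic} shows that $f$ has a nonzero linear coefficient. The elements $x_j$ and $y_j$ are independent and uniform. So by Fact~\ref{fact:weil}, the Fourier coefficient of $(\tau_{ij})_{i\in J}$ at $w$ has absolute value at most $h/\sqrt Q$. Fact~\ref{fact:etk} now gives
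\begin{equation}\label{eq:moments}
\bigl|\Pr[J\subseteq N]-p_0^{|J|}\bigr|\le\xi,\qquad
\xi=O\Bigl(\frac1H+\frac{H^D}{\sqrt Q}\Bigr)\le d^{-4}.
\end{equation}

For any random set $Z\subseteq S$ and any $I\subseteq S$ with $|I|<D$, the Bonferroni inequalities give
\[
\Bigl|\Pr[Z=I]-\sum_{J\supseteq I,\ |J|<D}(-1)^{|J|-|I|}\,\Pr[J\subseteq Z]\Bigr|
\le\sum_{J\supseteq I,\ |J|=D}\Pr[J\subseteq Z].
\]
Also, $\Pr[|Z|\ge D]\le\sum_{|J|=D}\Pr[J\subseteq Z]$. We apply these bounds to $N$ and $N'$, and sum over $I$. Each $J$ occurs at most $2^D$ times. By \eqref{eq:moments},
\[
\sum_{I\subseteq S}\bigl|\Pr[N=I]-\Pr[N'=I]\bigr|\le2^D(k+1)^D\bigl(2p_0^D+\xi\bigr).
\]
This is $O(d^{-3})$, because $p_0^D=d^{-4}$ and $(k+1)^D=O(d)$.
\end{proof}

Let $G^\circ$ be obtained from $G$ by resampling every pair of outsiders, so that each such pair is an edge independently with probability $p_0$.

\begin{lemma}\label{lem:outside}
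Under Assumption~\ref{ass:lwe}, a polynomial time test distinguishes $G$ from $G^\circ$ with advantage $o(1)$. This holds even if the test is given the hidden data and $(\theta,\theta')$.
\end{lemma}
\begin{proof}
Let $\ell=\lceil d^{\kappa/2}\rceil$ and $\eta=d^{-3}$. Since $d\le\ell^{O(1)}$, Assumption~\ref{ass:lwe} provides a modulus $q$ with $3\ell^2/\eta\le q\le d^{O(1)}$. Note that $q^\ell=Q^{o(1)}$.

\emph{One-dimensional samples.}
We convert a sample $(a,a_0)\in\Z_q^\ell\times\Z_q$ into a pair $(z,\zeta)\in\Z_Q\times\T$. Choose $z\in\{0,\dots,Q-1\}$ uniformly among the numbers for which the first $\ell$ digits of $z/Q$ in base $q$ are $a_1,\dots,a_\ell$. Let $\zeta=(a_0+U)/q$, where $U$ is uniform in $[0,1)$. The distribution of $z$ is within $q^\ell/Q=d^{-\omega(1)}$ of uniform, and we ignore this error below.

If the sample is uniform, then $\zeta$ is uniform and independent of $z$. Suppose instead that $a_0=\ip{a,s}+e$, and let
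\[
\sigma=\sum_{m=1}^{\ell}s_mq^{m-1},\qquad\text{so that}\quad|\sigma|\le\ell q^\ell .
\]
Modulo one, $q^{m-1}z/Q$ is within $1/q$ of $a_m/q$. Hence
\begin{equation}\label{eq:onedim}
\tn{\zeta-\sigma z/Q}\le\frac{\|s\|_1+|e|+1}{q}\le\eta .
\end{equation}

\emph{A direction invisible to the insiders.}
By Fact~\ref{fact:bohr}, there is a nonzero $\nu\in\Z_Q$ such that $\tn{\nu\theta'g'_m/Q}\le(2/Q)^{1/r}$ for $m=1,\dots,r$. So for every $i\in S$,
\begin{equation}\label{eq:invisible}
\tn{\sigma\nu\theta'y_i/Q}\le\ell q^\ell\cdot rB\cdot(2/Q)^{1/r}\le\eta .
\end{equation}

\emph{The hybrids.}
For $0\le u\le d$, let $G_u$ be obtained from $G$ by resampling all pairs $\{i,j\}$ of outsiders with $\max\{i,j\}>u$. Then $G_d=G$ and $G_0=G^\circ$. It suffices to show that the test distinguishes $G_u$ from $G_{u-1}$ with advantage $O(d^{-2})$. If $u\in S$, the two graphs have the same distribution. So let $u\notin S$.

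We build an LWE distinguisher that receives the fixed choices, $\nu$ and $u$ as advice. For each outsider $i<u$, it takes a converted sample $(z_i,\zeta_i)$ and sets $y_i=(\nu\theta')^{-1}z_i$. It draws all other coordinates of the outsiders uniformly. Let $\bar y$ be the value drawn for $y_u$. The distinguisher then constructs a graph in the same way as $G_u$, with one change: for each outsider $i<u$, it uses $\tau_{iu}+\zeta_i$ in place of $\tau_{iu}$. Finally, it runs the test on this graph.

If the samples are uniform, the changed phases are uniform and independent of everything else. The graph is then distributed as $G_{u-1}$.

Now suppose that the samples come from LWE. Consider the list in which $y_u$ is replaced by $\bar y+\nu\sigma$. This value is again uniform and independent of the rest of the list. So the graph $G_u$ built from the new list has the correct distribution. Denote its phases by $\tau^*_{ij}$, and use the same resampled edges in both graphs. The replacement affects only the phases at $u$, where
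\[
\tau^*_{iu}=\tau_{iu}+\sigma\nu\theta'y_i/Q .
\]
For an outsider $i<u$, the added term equals $\sigma z_i/Q$, which is within $\eta$ of $\zeta_i$ by \eqref{eq:onedim}. For $i\in S$, it is within $\eta$ of zero by \eqref{eq:invisible}. For an outsider $i>u$, the pair $\{i,u\}$ is resampled. So the two graphs coincide unless some $\tn{\tau^*_{iu}}$ is within $\eta$ of $p_0/2$.

If $y_i\ne0$, then $\tau^*_{iu}$ is uniform on the multiples of $1/Q$. We have $y_i\neq0$ for all insiders, and for each outsider with probability $1-1/Q$. Hence the graphs differ with probability $O(d\eta+d/Q)=O(d^{-2})$.

Thus the advantage of the test between $G_u$ and $G_{u-1}$ exceeds the advantage of the LWE distinguisher by at most $O(d^{-2})$. The distinguisher runs in time $\ell^{O(1)}$. By Assumption~\ref{ass:lwe}, its advantage is $d^{-\omega(1)}$, even for the best advice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:technical}]
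Let $\eps_S$ be the success probability of $\cA$ on $\cG(d,p,k)$, conditioned on the planted set being $S$. The average of $\eps_S$ over $S$ is $\eps$.

Fix generic hidden data and a lucky pair. In $G^\circ$, the set $S$ is a clique by Lemma~\ref{lem:lucky}. The edges between outsiders are independent with probability $p_0$. The neighborhoods in $S$ of different outsiders are independent of each other and of these edges. By Lemma~\ref{lem:cross}, the graph $G^\circ$ is within $O(d^{-2})$ in total variation of $\cG(d,p_0,k)$ with planted set $S$. Step~2 maps this distribution to $\cG(d,p,k)$ with planted set $S$.

Consider the test that performs Steps~2 and~3 and checks whether $S$ is in the list. It accepts $G^\circ$ with probability at least $\eps_S-o(1)$. By Lemma~\ref{lem:outside}, the same is true for $G$.

For given hidden data and input, let $\pi$ be the probability that one trial finds $S$, conditioned on its pair being lucky. The set of lucky pairs does not depend on the outsiders. So the previous paragraph and Lemma~\ref{lem:generic} give $\E\pi\ge\eps-o(1)$. Since $\pi\le1$, it follows that $\pi\ge d^{-1/2}$ with probability at least $\eps-o(1)$. In that case, by Lemma~\ref{lem:lucky}, all trials fail with probability at most
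\[
\exp\Bigl(-d^{17+8r/h}\cdot\tfrac14d^{-16-8r/h}\cdot d^{-1/2}\Bigr)=o(1).
\]

One trial uses $O(d^2)$ arithmetic operations on numbers with $O(d)$ bits, and one call to $\cA$. So it takes time $O(d^{C+5})$, which gives the claimed total.
\end{proof}

\section{The Wigner Model}

In this section and the next one, real numbers are represented with polynomially many bits. The sampling steps can be carried out to that precision in polynomial time, and we suppress the rounding. We write $\mathrm{GOE}(d)$ for a symmetric matrix with independent entries, distributed as $N(0,1)$ above the diagonal and as $N(0,2)$ on it.

We prove the first part of Theorem~\ref{thm:spca} in the following symmetric form.

\begin{theorem}\label{thm:wigner}
Suppose that Assumptions~\ref{ass:lwe} and~\ref{ass:pp} hold. For every $C$ there are $c,\alpha>0$ with the following property. Let $k\to\infty$, $k\le d^\alpha$ and $0\le\mu\le c\sqrt{\log d}$, and let
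\[
Y=\mu\,\mathbf 1_S\mathbf 1_S^\top+W,\qquad W\sim\mathrm{GOE}(d).
\]
Then every vector $\hat v$ with $\|\hat v\|\le1$ computed from $Y$ in time $O(d^C)$ satisfies $\ip{\hat v,v}\to0$ in probability.
\end{theorem}

To pass to the asymmetric model, let $A$ be an independent antisymmetric matrix with standard Gaussian entries above the diagonal. Then $(Y+A)/\sqrt2$ is an instance of the Wigner model with $\lambda=k\mu/\sqrt2$.

\begin{lemma}\label{lem:kernel}
Let $\gamma>0$ be a constant, $p=d^{-\gamma}$, $L=\sqrt{\gamma(\log d)/2}$ and $0\le\mu\le L$. For large $d$, there is an efficient randomized map from $\{0,1\}$ to $\R$ with two properties. It sends a $\mathrm{Bernoulli}(p)$ bit to $N(0,1)$. It sends the bit $1$ to a distribution within $d^{-\gamma/4}$ of $N(\mu,1)$ in total variation.
\end{lemma}
\begin{proof}
Let $\varphi$ be the standard Gaussian density, and let $f_1$ be the density of $N(\mu,1)$ conditioned on being at most $\mu+L$. The conditioning removes mass at most $e^{-L^2/2}=d^{-\gamma/4}$. Moreover,
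\[
f_1/\varphi\le2e^{\mu^2/2+\mu L}\le2d^{3\gamma/4}\le1/p .
\]
So $f_0=(\varphi-pf_1)/(1-p)$ is a density. Map each bit $i\in\{0,1\}$ to a sample from $f_i$. Both densities can be sampled by rejection, with acceptance probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wigner}]
We describe an algorithm for planted clique with running time $O(d^{C'})$, where $C'=O(C)$ depends only on $C$. Let $\alpha_0$ and $\gamma$ be the constants of Corollary~\ref{cor:clique} for $C'$. We may assume $\gamma\le1$. Put
\[
\alpha=\min\{\alpha_0/2,\gamma/10\},\qquad c=\sqrt{\gamma/2},\qquad p=d^{-\gamma},\qquad j=\lceil2/\gamma\rceil .
\]
Suppose that for some constant $\eps>0$ and infinitely many $d$, the estimator satisfies $|\ip{\hat v,v}|\ge\eps$ with probability at least $\eps$.

Given a graph from $\cG(d+1,p,k+1)$, we do the following for each vertex $z$. Take the adjacency matrix of the other $d$ vertices, in random order, and put the indicators of their adjacency to $z$ on the diagonal. Apply Lemma~\ref{lem:kernel} to the entries on and above the diagonal, add independent $N(0,1)$ noise to the diagonal, and extend the matrix symmetrically. Run the estimator on this matrix, and let
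\[
T=\bigl\{i:\ |\hat v_i|\ge\eps/(2\sqrt k)\bigr\}.
\]
For every $j$-element subset $J$ of $T$, output the union of $J$ and its common neighborhood in the graph. Since $|T|\le4k/\eps^2$ and $k^j\le d$, there are $O(d)$ such subsets.

Let $z$ be a uniformly random vertex of the clique, and let $S$ be the rest of the clique. Jointly with $S$, our matrix is within $k^2d^{-\gamma/4}=o(1)$ of $Y$ in total variation. So with probability at least $\eps-o(1)$,
\[
\eps\le\frac1{\sqrt k}\sum_{i\in S}|\hat v_i|\le\frac\eps2+\sqrt{\frac{|S\cap T|}{k}} .
\]
Then $|S\cap T|\ge\eps^2k/4\ge j$, so one of the sets $J$ lies in the clique. The probability that some vertex outside the clique has $j$ neighbors in it is at most $d\,((k+1)p)^j=O(d^{-0.8})$. Hence we find the clique with probability at least $\eps-o(1)$ for infinitely many $d$. This contradicts Corollary~\ref{cor:clique}.
\end{proof}

\section{The Wishart Model}

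It remains to prove the second part of Theorem~\ref{thm:spca}. We use the following approximation. A version of it appears in \cite[Theorem~7.1]{BH25}, and we include the short proof.

\begin{lemma}\label{lem:wishart}
Let $v\in\R^m$ be a unit vector and $\Sigma=\Id+\beta vv^\top$. Let $X\in\R^{n\times m}$ have independent rows distributed as $N(0,\Sigma)$, and let $W\sim\mathrm{GOE}(m)$. If $n/m^3\to\infty$ and $\beta\sqrt m\to0$, then the total variation distance between $X^\top X$ and $n\Sigma+\sqrt n\,W$ tends to zero.
\end{lemma}
\begin{proof}
Conjugate both matrices in Fact~\ref{fact:clt} by $\Sigma^{1/2}$. This shows that $X^\top X$ is within $o(1)$ of $n\Sigma+\sqrt n\,\Sigma^{1/2}W\Sigma^{1/2}$. In an orthonormal basis that contains $v$, the matrix $\Sigma^{1/2}W\Sigma^{1/2}$ arises from $W$ by multiplying $m$ of its independent Gaussian entries by factors $1+O(\beta)$. So the Kullback--Leibler divergence between the two is $O(m\beta^2)=o(1)$. Pinsker's inequality finishes the proof.
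\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spca}, second part]
Let $m=\min\{d,\lfloor n^{1/4}\rfloor\}$, so that $m\ge d^{1/(5a)}$ for large $d$. Let $\mu=\beta\sqrt n/k$, and let $Y=\mu\mathbf 1_S\mathbf 1_S^\top+W$ be an $m\times m$ matrix as in Theorem~\ref{thm:wigner}. We form
\[
R=n\,\Id+\sqrt n\,Y=n\Sigma+\sqrt n\,W .
\]
If $\alpha$ is small enough, then $k\le m$, and so $\beta\sqrt m=O(\sqrt{(\log d)/m})=o(1)$. Hence Lemma~\ref{lem:wishart} applies.

The distribution of $X$ is invariant under rotations of $\R^n$. So $X$ has the same distribution as $U(X^\top X)^{1/2}$, where $U$ is an independent uniformly random $n\times m$ matrix with orthonormal columns. We compute $UR^{1/2}$, and give up if $R$ is not positive semidefinite. Then we append $d-m$ independent standard Gaussian columns and permute all columns at random. Jointly with the spike, the result is within $o(1)$ of the $d$-dimensional Wishart model.

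Run the given estimator on this matrix, and restrict its output to the $m$ original columns. The restriction has norm at most one and the same inner product with the spike. The whole procedure takes time $O(m^{C''})$, where $C''$ depends only on $C$ and $a$. Let $c_1$ and $\alpha_1\le1$ be the constants of Theorem~\ref{thm:wigner} for $C''$. The claim follows with $c=c_1/\sqrt{5a}$ and $\alpha=\alpha_1/(5a)$.
\end{proof}

\begin{remark*}[A quantitative version]
Suppose that for some $\eps_0>0$ and all large $r$, the planted progression problem of rank $r$ is $(\eps_0r)$-hard in the range of Assumption~\ref{ass:pp}. Apply Theorem~\ref{thm:technical} with $h=\max\{2,\lceil16/\eps_0\rceil\}$. It shows that planted clique is $(\eps_0r/2-22)$-hard at density $d^{-\gamma}$, where $\gamma\ge r^{-h}$. The proofs above then show that for every large constant $t$, signal strength $k\sqrt{(\log d)/(tn)}$ requires time $d^{t^{\Omega(1)}}$ when $k\to\infty$ and $k\le d^{o(1)}$. Under this stronger assumption, the exponent $O(t)$ in \eqref{eq:upper} is therefore optimal up to a polynomial.
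\end{remark*}

\appendix

\section{Standard Facts}

\begin{fact}[Schwartz--Zippel]\label{fact:sz}
Let $f$ be a nonzero polynomial of total degree $m$ over a field. If its variables are drawn independently and uniformly from a finite set $F$, then $f$ vanishes with probability at most $m/|F|$.
\end{fact}

\begin{fact}[Size of Bohr sets]\label{fact:bohr}
Let $a_1,\dots,a_m\in\Z_Q$ and $0<\rho\le1$. At least $\rho^mQ$ elements $\theta\in\Z_Q$ satisfy $\tn{\theta a_i/Q}\le\rho$ for all $i$.
\end{fact}
\begin{proof}
Map $\theta$ to $(\theta a_i/Q)_{i\le m}\in\T^m$. By averaging over translates, some cube of side $\rho$ contains the images of at least $\rho^mQ$ elements. Subtract one of these elements from each of them.
\end{proof}

\begin{fact}[Weil's bound, see \cite{LN97}]\label{fact:weil}
Let $Q$ be prime, and let $f\in\Z_Q[X]$ have degree $m$ with $1\le m<Q$. Then
\[
\Bigl|\frac1Q\sum_{x\in\Z_Q}e^{2\pi\mathrm if(x)/Q}\Bigr|\le\frac{m-1}{\sqrt Q}.
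\]
\end{fact}

\begin{fact}[Erd\H os--Tur\'an--Koksma inequality, see \cite{DT97}]\label{fact:etk}
Let $Z$ be a random point of $\T^m$, let $I\subseteq\T^m$ be a product of arcs, and let $H\ge1$ be an integer. Then, for a constant $C_m$ that depends only on $m$,
\[
\bigl|\Pr[Z\in I]-\mathrm{vol}(I)\bigr|\le C_m\Bigl(\frac1H+\sum_{w\in\Z^m,\ 0<\|w\|_\infty\le H}\bigl|\E\,e^{2\pi\mathrm i\ip{w,Z}}\bigr|\Bigr).
\]
\end{fact}

\begin{fact}[\cite{JL15,BDER16}]\label{fact:clt}
Let $X\in\R^{n\times m}$ have independent standard Gaussian entries, and let $W\sim\mathrm{GOE}(m)$. If $n/m^3\to\infty$, then the total variation distance between $X^\top X$ and $n\,\Id+\sqrt n\,W$ tends to zero.
\end{fact}

\end{document}
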